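# Limits of Robust Tracking with Independent Log-Concave Sensor Noise

Claude

*Autonomous unpublished manuscript*

**Abstract** A maneuvering target is naturally modeled by bounded disturbances, and a sensor by random noise. Shtern and Ben-Tal combined the two in the *mean worst case square error* and approximated the best linear filter for this measure. In this paper we determine, up to a subpolynomial factor, the error of the best filter of any kind. We allow an arbitrary linear system, a bounded uncertainty set defined by centered ellipsoidal constraints, and independent scalar sensor errors with known log-concave densities. The answer is the expected value of the classical Gaussian formula, with each standard deviation replaced by the Mills ratio of the realized sensor error. This value is a lower bound up to an absolute constant. For every $\varepsilon>0$ it is also an upper bound up to a factor $C_\varepsilon rn^\varepsilon$, where $r$ is the dimension of the estimated vector and $n$ is the problem size. The upper bound is an existence result, and we do not give an efficient filter. For dead reckoning from $N$ velocity readings with exponential noise, the optimal error is $N^{-4/3+o(1)}$. Affine filters cannot improve on order $N^{-1}$, while $O(N^{-3/2})$ is possible when the trajectory is fixed before the noise is drawn.

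**Keywords** Robust Estimation · Nonlinear Filtering · Log-Concave Noise · Estimation of Linear Systems

**Mathematics Subject Classification** 93E11 · 90C47 · 62C20

## 1 Introduction

A tracker faces two kinds of uncertainty. The maneuvers of the target are limited only by its physical capabilities, while the errors of the sensor follow a law which can be calibrated. We consider the system

$$
x_t=F_tx_{t-1}+w_t,\quad t=1,\dots,T,\qquad\quad y_i=h_i'x_{t(i)}+\xi_i,\quad i=1,\dots,N. \tag{1}
$$

The initial state and the disturbances $w_t$ are unknown but bounded. Reading $y_i$ is taken at time $t(i)\le T$, and the errors $\xi_i$ are random. A filter estimates $x_T$ from the readings.

The Kalman filter [10] treats both kinds of uncertainty as random, and set-valued estimation [20] treats both as bounded. Shtern and Ben-Tal [21, Sect. 4.1] unified these approaches by maximizing the square error over the bounded variables and then averaging over the random ones. They showed that one semidefinite program yields a gain within a factor $1+\pi/2$ of the best gain, for every centered noise law with the given covariance. This comparison is restricted to linear filters, and leaves open how accurately the target can actually be tracked.

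For Gaussian noise little is lost by linearity. Donoho [6] showed that the minimax error for a linear functional is determined by a modulus of continuity and is nearly attained by an affine estimate. Juditsky and Nemirovski [9] obtained a vector version, with logarithmic factors, for a class of sets which includes intersections of ellipsoids. Foucart and Paouris [8] advocate the expected worst case measure, and report that linear estimates remain near-optimal for log-concave noise. Such a comparison cannot hold for all log-concave laws with a factor independent of $N$. Indeed, for a stationary target in $[-1,1]$ and uniform noise, the error of the midrange does not depend on the target and has mean square of order $N^{-2}$, whereas affine estimates give at best order $N^{-1}$.

Nonlinear filters for non-Gaussian sensors go back at least to Masreliez [12]. Optimal rates for noise with sharp edges are known in particular models, such as location estimation [4] and smooth regression [14]. The two-point lower bound, which is tight in several general settings [17], does not give the answer here, as can be seen from the rates of Reiß and Selk [19] for integrals of a boundary function. Moreover, in these works the signal is fixed before the noise is drawn. This order is immaterial in a broad class of contamination models [1], but we will see that in tracking it changes the rate.

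In this paper we give a formula which covers all systems (1) with centered ellipsoidal constraints and independent log-concave errors of known laws. Let $\sigma_i$ be the Mills ratio of $\xi_i$, that is, its tail probability divided by its density. For uniform noise this is the distance from $\xi_i$ to the nearer edge. Imagine an oracle which announces $\sigma_i$ and supplies a Gaussian reading with that standard deviation. We prove that, for a fixed state dimension, the real sensor and the oracle have the same optimal error up to a factor subpolynomial in the problem size.

The difficulty is that a filter does not observe $\sigma_i$, and that the target may move so as to make a poor reading look like a good one. The gains used by the oracle form a vector field which, in general, is not the gradient of any estimate. Our main step converts such a field into a gradient while nearly preserving its noise level and its sensitivity to the target. A transportation argument then turns a bound on average sensitivity into a worst case guarantee.

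Sect. 2 formulates the problem and states the result. Sect. 3 proves the lower bound and Sect. 4 the upper bound. Sect. 5 evaluates the formula for two tracking problems. The longer proofs are given in the appendices.

We write $[N]=\{1,\dots,N\}$, $\|\cdot\|$ for the Euclidean norm, $\bullet$ for the componentwise product, $e_i$ for the unit vectors and $\mathbf e$ for the vector of ones. The support function of a set $\mathcal C$ is $h_{\mathcal C}$. For a random vector, $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$. The vector $s$ without its $i$th coordinate is $s_{-i}$, and $\epsilon_i$ are independent random signs. The letters $C,c_0$ denote positive constants whose values may change.

## 2 Problem Formulation and Main Result

Collect the initial state and the disturbances in a vector $\chi$. Eliminating the dynamics gives $y=A\chi+\xi$. We estimate $B\chi\in\mathbb R^r$, which may be the state $x_T$ or a part of it. The matrices $A$ and $B$ are arbitrary. We assume that $\chi$ lies in a bounded set

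$$
\Omega=\{\chi:\ \|M_j\chi\|\le1,\ j\in[m]\}.
$$

This includes the full recollection bound of [21], as well as additional ellipsoidal bounds on the states, such as a speed limit. The *problem size* $n$ is $N$ plus the total number of rows of the matrices $M_j$.

The errors $\xi_i$ are independent, with known log-concave densities $\varphi_i$ and distribution functions $\Phi_i$. Their joint law is $P$. The optimal mean worst case square error is

$$
R^2=\inf_{\hat x}\ \mathbb E\,\sup_{\chi\in\Omega}\|\hat x(A\chi+\xi)-B\chi\|^2, \tag{MWE}
$$

where the infimum is over all Borel maps. The supremum is universally measurable, so the expectation is well defined. This is the measure of problem (EP) in [21], without the restriction to linear filters.

For a positive vector $s$ define the modulus

$$
\omega(s)=\max\Big\{\|B\chi\|:\ \chi\in\Omega,\ \ \sum_{i=1}^N (A\chi)_i^2/s_i^2\le1\Big\}. \tag{2}
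$$

It is nondecreasing in $s$, and $\omega(ks)\le k\,\omega(s)$ for $k\ge1$.

**Definition 1** *The* Mills ratios *of the errors and the* oracle error *are*

$$
\sigma_i=\frac{\min\{\Phi_i(\xi_i),1-\Phi_i(\xi_i)\}}{\varphi_i(\xi_i)},\qquad W^2=\mathbb E\,\omega(\sigma)^2 .
$$

**Theorem 1** *Under the above assumptions, for every $\varepsilon>0$,*

$$
c_0\,W^2\ \le\ R^2\ \le\ C_\varepsilon\, r\,n^{\varepsilon}\,W^2,
$$

*where $c_0$ is an absolute constant and $C_\varepsilon$ depends only on $\varepsilon$.*

No stability, observability or conditioning of the system is required. The sensors may have different laws, which need not be symmetric or have finite Fisher information.

Shifting or rescaling a reading changes neither $R$ nor $W$. From now on we therefore assume that each $\xi_i$ has median zero and $\varphi_i(0)=1/2$. The following lemma, proved in Appendix A, collects the properties of a single sensor.

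**Lemma 1** *Omit the index $i$ and let $u(b)=P(\sigma\le b)$.*

*(a) We have $\sigma\le1$ and $P(|\xi|>z)\le e^{-z}$. As functions of $\xi$, almost everywhere in the support, $|\varphi'/\varphi|\le1/\sigma$ and $|\sigma'|\le2$.*

*(b) We have $u(b)\le2b$, and $u(2tb)\ge\min\{1,t\,u(b)\}$ for $t\ge1$.*

*(c) For each integer $t\ge1$, $\sigma$ can be coupled with mutually independent copies $\sigma^{(1)},\dots,\sigma^{(t)}$ so that $\sigma\le2t\min_k\sigma^{(k)}$. The joint law is invariant under permutations of the copies.*

*(d) If $b\le1$ and $u(b)>0$, there is a sign such that $Y=e^{\pm\nu\xi}/\mathbb Ee^{\pm\nu\xi}$ satisfies*

$$
\mathbb EY^p\le3\,(u(b)/2)^{1-p}\qquad\text{for all } p\ge1,\ \nu\ge0 \text{ with } p\nu b\le1/2 .
$$

Let us examine the formula when $r=1$ and $B=c'$. By conic duality,

$$
\omega(s)=\min_{\lambda,z}\Big\{\|s\bullet\lambda\|+\sum_{j}\|z_j\|:\ A'\lambda+\sum_jM_j'z_j=c\Big\}. \tag{3}
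$$

The two terms are the noise level and the worst case bias of the linear filter $\lambda'y$. The normalized errors have variances between two absolute constants, so the best affine filter has error of order $\omega(\mathbf e)^2$. Applying Markov's inequality to a maximizer for $\omega(\mathbf e)$ gives

$$
W^2\ge\omega(\mathbf e)^2\big/\big(4\max_i\mathbb E\sigma_i^{-2}\big).
$$

For Gaussian noise the denominator is a constant, and we recover the near-optimality of affine filters. For uniform noise it is infinite.

The value $W$ is easy to estimate. If $\omega_0$ is a median of $\omega(\sigma)$, Lemma 1(c) gives $P(\omega(\sigma)>2t\omega_0)\le2^{-t}$. Hence $W$ and $\omega_0$ agree up to absolute constants, and it suffices to solve a few randomly drawn second order cone programs (3).

Theorem 1 also allows sensors to be compared without reference to the system.

**Corollary 1** *Consider two families of sensors as above, with Mills ratios $\sigma_i,\tilde\sigma_i$ in common units and optimal errors $R^2,\tilde R^2$. If $k\ge1$ and each $\tilde\sigma_i$ is stochastically dominated by $k\sigma_i$, then $\tilde R^2\le C_\varepsilon rn^\varepsilon k^2R^2$.*

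For example, the uniform law on $[-1,1]$ has $u(b)=b$, and the unit exponential law has $u(b)=b/(1+b)$ for $b<1$. These two sensors are therefore equivalent, up to the factor $C_\varepsilon rn^\varepsilon$, in every system.

## 3 A Lower Bound for All Filters

We reveal the approximate tail probability of each error. Given this information, the noise is smooth on the scale of its Mills ratio and Le Cam's two-point argument applies. Since the supremum in (MWE) is inside the expectation, the two points may depend on what was revealed.

**Proposition 1** $R^2\ge c_0W^2$.

*Proof* Define $L_i(z)=\log(2\Phi_i(z))$ for $z\le0$ and $L_i(z)=-\log(2-2\Phi_i(z))$ for $z\ge0$. This is a bijection from the interior of the support onto $\mathbb R$, with derivative $1/\sigma_i$. The variable $L_i(\xi_i)$ has density $e^{-|z|}/2$.

Let $\zeta_i=L_i(\xi_i)+\eta_i$, where the $\eta_i$ are independent of each other and of $\xi$, with density $\cos^2(\pi z/2)$ on $[-1,1]$. Given $\zeta$, the errors are independent, with densities

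$$
g_i(z)\ \propto\ \varphi_i(z)\cos^2\!\big(\tfrac\pi2(\zeta_i-L_i(z))\big)\quad\text{on the window }|\zeta_i-L_i(z)|\le1 .
$$

Let $\bar\sigma_i$ be the Mills ratio at $L_i^{-1}(\zeta_i)$. By Lemma 1(a), $|d\log\sigma_i/dL_i|\le2$, so $e^{-2}\le\sigma_i/\bar\sigma_i\le e^2$ on the window. The density of $L_i(\xi_i)$ varies there by a factor of at most $e^2$. Thus the normalizing integral of $g_i$ is at least a constant times the probability of the window.

The function $\sqrt{g_i}$ is Lipschitz on $\mathbb R$. Differentiating it and using $|\varphi_i'/\varphi_i|\le1/\sigma_i$ gives $\int((\sqrt{g_i})')^2\le C/\bar\sigma_i^2$. Consequently,

$$
\int\big(\sqrt{g_i(z-d)}-\sqrt{g_i(z+d)}\big)^2dz\le Cd^2/\bar\sigma_i^2\qquad\text{for all }d.
$$

Fix $\zeta$ and let $\chi^*$ attain $\omega(\bar\sigma)$. The squared Hellinger distance is subadditive over products. Hence, for a small absolute constant $\delta\le1$, the conditional densities $g_\pm$ of $y$ under $\chi=\pm\delta\chi^*$ satisfy $\int\min\{g_+,g_-\}\ge1/2$. For any filter, the conditional expectation of the supremum in (MWE) is at least

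$$
\frac12\sum_\pm\int\|\hat x(y)\mp\delta B\chi^*\|^2g_\pm(y)\,dy\ \ge\ \frac{\delta^2}2\,\omega(\bar\sigma)^2 .
$$

Take expectations and use $\omega(\sigma)\le e^2\omega(\bar\sigma)$. □

## 4 Nonlinear Robust Filtering

In this section we prove the upper bound. It suffices to treat $B=c'$, since the coordinates of $B\chi$ can be estimated separately and each has oracle error at most $W^2$. If $W=0$ then $c=0$, so we may assume $W=1$.

Put $\ell=40\log n$. We write $X\lessapprox Y$ if $X\le C\ell^CY$, where $C$ depends only on the parameters $\theta,p,\beta$ introduced below.

### 4.1 From Oracle Gains to a Gradient

We first round the Mills ratios. Let $s_i$ be the smallest number $2^{-l}$, $l=0,1,\dots$, which is at least $\min\{1,\max\{4\sigma_i,n^{-5}\}\}$. Let $\pi_{il}=P(s_i=2^{-l})$. By Lemma 1(b),

$$
n^{-5}\le s_i\le1,\qquad P(s_i=1)\ge\tfrac34,\qquad \pi_{il}\le u_i(2^{-l}/4)\le2^{-l-1}\quad(l\ge1). \tag{4}
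$$

Applying Lemma 1(c) independently in each coordinate, we couple $s$ with mutually independent copies so that

$$
s\le4t\,s^{(k)},\qquad k\in[t]. \tag{5}
$$

With probability at least $1/2$, both $\omega(\sigma)\le2$ and $s\le8\sigma$ hold. Therefore (5) gives $P(\omega(s)>64t)\le2^{-t}$, and

$$
\|\omega(s)\|_p\le Cp,\qquad p\ge1. \tag{6}
$$

For $g\in\mathbb R^n$ let $g^\circ$ denote its first $N$ coordinates.

**Definition 2** *A* rule *is a map $f$ from the finite range of $s$ to $\mathbb R^n$. Its* size *is $\|s\bullet f^\circ(s)\|_\ell$. A* block seminorm *on finite families $g=(g^a)$ of vectors in $\mathbb R^n$ is a function*

$$
\mathcal N(g)=\sum_j\Big(\sum_a\|Q_{ja}g^a\|^2\Big)^{1/2},
$$

*where the $Q_{ja}$ are finitely many arbitrary matrices.*

An optimal solution $f(s)=(\lambda,z)$ of (3) is a rule, and its bias $\sum_j\|z_j\|$ is a block seminorm. We say that a function has *degree at most $d$* if it is a sum of functions of at most $d$ coordinates each.

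**Theorem 2** *For every $\theta>0$ there is $D>0$ with the following property. For all $p\ge2$ and $\beta\ge1$ one can assign to each rule $f$ of size at most one a smooth function $S:\mathbb R^N\to\mathbb R$ and a measurable map $\Lambda:\mathbb R^N\to\mathbb R^n$ such that:*

*(i) The degree of $S$ is bounded in terms of $\theta,p,\beta$. If $i\in[N]$ and $f_i\equiv0$, then $S$ does not depend on $\xi_i$.*

*(ii) $\|S(\xi)\|_p\lessapprox n^\theta$, $\ \|\nabla S(\xi)\|_p\lessapprox n^D$, and $\ \|\nabla S(\xi)-\Lambda^\circ(\xi)\|_2\lessapprox n^{-\beta}$.*

*(iii) For every family $(f^a)$ of at most $n^\beta$ such rules and every block seminorm,*

$$
\big\|\mathcal N\big((\Lambda^a(\xi)-\mathbb Ef^a)_a\big)\big\|_2\ \lessapprox\ \big\|\mathcal N\big((f^a(s)-\mathbb Ef^a)_a\big)\big\|_2 .
$$

The proof is given in Appendix C, and rests on the following idea. The change in the oracle gains when reading $i$ becomes accurate defines a rule for predicting $(A\chi)_i$ from the other readings. Suppose that such rules can be implemented with their noise inflated by a factor $k$. We can then recognize the errors which lie in a tail window $k$ times wider than the one used by the oracle. Each such reading is $k$ times noisier, but there are at least $k$ times as many, up to a constant. The inflation thus drops to about $\sqrt k$. Property (iii) is stated for families because this argument is applied recursively to the predictions.

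### 4.2 From Average Sensitivity to Worst Case Error

Theorem 2 controls the gradient only at a typical noise vector, whereas the target can move the readings anywhere in $\xi+A\Omega$. We bridge this gap with two known results.

The first is duality for marginal problems [11]. For a closed set $\mathcal R\subset\mathbb R^N\times\mathbb R^N$, the maximal probability of $\mathcal R$ under a coupling of $P$ with $P$ equals the infimum of $P(U)+P(U')$ over Borel sets with $\mathcal R\subset(U\times\mathbb R^N)\cup(\mathbb R^N\times U')$.

The second is the interpolation inequality of McCann [13], in the form for smooth strongly convex norms proved by Ohta [15]. Let $g_0,g_1$ be compactly supported densities of equal mass. There is an optimal transport map $\mathcal T$ for the squared norm, and the image of $g_0$ under $z\mapsto z_t=(1-t)z+t\mathcal T(z)$ has a density $g_t$ with

$$
g_t(z_t)\le g_0(z)^{1-t}g_1(\mathcal T(z))^t\qquad\text{for } g_0\text{-almost every } z .
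$$

In particular, if $g_0$ and $g_1$ lie below the log-concave density of $P$, then so does $g_t$. Such density bounds were used to prove Poincaré inequalities by Rajala [18].

**Proposition 2** *Let $\mathcal Q\subset\mathbb R^N$ be compact, let $\mathcal C\subset\mathbb R^N$ be compact, convex and symmetric, and let $\bar\lambda\in\mathbb R^N$. Let $S$ be smooth with $\nabla S\in L^2(P)$, and suppose that*

$$
2\|S(\xi)\|_2+\|h_{\mathcal C}(\bar\lambda-\nabla S(\xi))\|_2\le V,\qquad V>0 .
$$

*For every $\rho>0$ there is a compact set $\mathcal G\subset\mathcal Q$ with $P(\mathcal Q\setminus\mathcal G)\le2V^2/\rho^2$ such that*

$$
z,\tilde z\in\mathcal G,\quad \tilde z-z\in\mathcal C\quad\Longrightarrow\quad|\bar\lambda'(\tilde z-z)|<\rho .
$$

*Proof* Let $\mathcal R$ consist of the pairs in $\mathcal Q\times\mathcal Q$ with $\tilde z-z\in\mathcal C$ and $\bar\lambda'(\tilde z-z)\ge\rho$. Suppose that a coupling gives $\mathcal R$ mass $\mu>0$. The marginals $P_0,P_1$ of its restriction to $\mathcal R$ are bounded by $P$. With $\tilde S(z)=\bar\lambda'z-S(z)$ we obtain

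$$
\mu\rho\le\int\bar\lambda'z\,d(P_1-P_0)\le2\sqrt\mu\,\|S\|_2+\int\tilde S\,d(P_1-P_0).
$$

Take a smooth strongly convex norm whose unit ball $\mathcal K$ contains $\mathcal C$. The optimal transport cost from $P_0$ to $P_1$ for the squared norm is at most $\mu$. Integrating $\nabla\tilde S$ along the transport segments, and using the Cauchy–Schwarz inequality and the density bound, gives

$$
\int\tilde S\,d(P_1-P_0)\le\sqrt\mu\,\|h_{\mathcal K}(\nabla\tilde S(\xi))\|_2 .
$$

Letting $\mathcal K$ converge to $\mathcal C$ yields $\mu\le V^2/\rho^2$.

By duality there are sets $U,U'$ which cover $\mathcal R$ and have total probability less than $2V^2/\rho^2$. Take for $\mathcal G$ a sufficiently large compact subset of $\mathcal Q\setminus(U\cup U')$. It contains no pair of $\mathcal R$, and the claim follows from the symmetry of $\mathcal C$. □

*Proof of the upper bound in Theorem 1* Let $f=(\lambda,z)$ solve (3) for each $s$. By (6), its size is at most $C\ell$ and $\|\sum_j\|z_j\|\|_2\le C$. The mean gain $\bar\lambda=\mathbb E\lambda$ satisfies

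$$
h_\Omega(c-A'\bar\lambda)\le C,\qquad\|\bar\lambda\|\le Cn^5. \tag{7}
$$

Apply Theorem 2, after rescaling $f$, with $p=\beta=2$. Write $\Lambda-\mathbb Ef=(\Lambda^\circ-\bar\lambda,\tilde z)$. The block seminorm $\|A'\lambda+\sum_jM_j'z_j\|$ vanishes on $f-\mathbb Ef$, so by (iii) it vanishes almost surely on $\Lambda-\mathbb Ef$. Hence

$$
h_\Omega\big(A'(\Lambda^\circ-\bar\lambda)\big)\le\sum_j\|\tilde z_j\|.
$$

By (iii) again, the right hand side has $L^2$ norm $\lessapprox1$.

Let $\mathcal Q=[-n/2,n/2]^N$ and $\mathcal C=2A\Omega\cap[-n,n]^N$. Then

$$
h_{\mathcal C}(\bar\lambda-\nabla S)\le2h_\Omega\big(A'(\bar\lambda-\Lambda^\circ)\big)+n^{3/2}\|\Lambda^\circ-\nabla S\| .
$$

Proposition 2 therefore applies with some $1\le V\lessapprox n^\theta$. Use it with $\rho=2^kV$ for $k=0,\dots,J=\lceil14\log_2n\rceil$. Let $\mathcal G_k$ be the intersection of the sets obtained for $k,\dots,J$. These sets increase with $k$, and $P(\mathcal Q\setminus\mathcal G_k)\le3\cdot4^{-k}$.

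The filter is defined as follows. Find the smallest $k$ for which $y-A\hat\chi\in\mathcal G_k$ for some $\hat\chi\in\Omega$, and output the largest value of $c'\hat\chi$ among these points. If there is no such $k$, output $\bar\lambda'y$. By compactness this is a Borel map.

Suppose that $\xi\in\mathcal G_k$. For every true $\chi$, both $\xi$ and $y-A\hat\chi$ lie in $\mathcal G_k$, and their difference $A(\hat\chi-\chi)$ lies in $\mathcal C$. By (7), the error is at most $2^kV+C$. Summing over $k$, the event $\xi\in\mathcal G_J$ contributes at most $CJV^2$ to (MWE).

The complementary event has probability at most $3\cdot4^{-J}+ne^{-n/2}\le Cn^{-28}$. By (7), the error is always at most $Cn^7+|\bar\lambda'\xi|$, which has $L^4$ norm at most $Cn^7$. This event thus contributes at most $C$. We conclude that $R^2\lessapprox n^{2\theta}$, and we choose $\theta=\varepsilon/4$. □

## 5 Results for the Tracking Problem

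We consider an object with bounded acceleration, sampled $N$ times in a unit time interval:

$$
l_t=l_{t-1}+v_t/N,\qquad v_t=v_{t-1}+a_t/N,\qquad |a_t|\le1,\quad |v_0|\le1,\quad l_0=0 .
$$

The goal is to estimate the final location $l_N$. The errors have a fixed common log-concave law with $u(b)\asymp b^\alpha$ for $b\le1$, where $1\le\alpha<2$. Uniform and exponential errors have $\alpha=1$. One coordinate of a uniform point in a disc has $\alpha=3/2$.

**Proposition 3** *If $y_t=l_t+\xi_t$, then $R^2=N^{-4/(2\alpha+1)+o(1)}$. If $y_t=v_t+\xi_t$, then $R^2=N^{-4/(\alpha+2)+o(1)}$.*

*Proof* Here $n=O(N)$, so it suffices to compute the order of $W$. We use two consequences of the assumption on $u$. The minimum of $L$ Mills ratios has second moment $O(L^{-2/\alpha})$, and $\mathbb E[\sigma^{-2};\sigma>b]=O(b^{\alpha-2})$.

For location readings let $h=N^{-1/(2\alpha+1)}$. In (3), extrapolate linearly from the reading with the smallest Mills ratio in each of the time windows $[1-3h,1-2h]$ and $[1-h,1]$. This gives $W=O(h^2)$.

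Conversely, for a small constant $\kappa$, all Mills ratios in the last window exceed $\kappa h^2$ with probability at least $3/4$. Let the object start from rest and accelerate at a small constant rate $\delta$ during this window only. On the above event the sum in (2) has expectation $O(\delta^2h^4\cdot Nh\cdot h^{2\alpha-4})=O(\delta^2)$. Markov's inequality gives $W\asymp h^2$.

For velocity readings let $h=N^{-2/(\alpha+2)}$. Divide the readings into blocks of about $Nh$ readings, and estimate the mean velocity in each block by its reading with the smallest Mills ratio. The bias is $O(h)$ and the expected squared noise level is $O(h(Nh)^{-2/\alpha})=O(h^2)$.

Conversely, let $I=\{t:\sigma_t\le\kappa\sqrt h\}$ and take the admissible velocity

$$
v_t=\delta\min\{h,\ \operatorname{dist}(t,I)/N\}.
$$

Each $t$ is within $Nh$ of $I$ with probability $O(\kappa^\alpha)$. For small $\kappa$ we therefore have $l_N\ge\delta h/2$ with probability at least $3/4$. The sum in (2) has expectation $O(\delta^2Nh^{1+\alpha/2})=O(\delta^2)$. Thus $W\asymp h$. □

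The second case is dead reckoning. For exponential errors it separates three notions of optimality.

| Filters | Order of play | Square error |
|---|---|---|
| Affine | Either order | At least of order $N^{-1}$ |
| All | Mean of the worst case, as in [21] | $N^{-4/3+o(1)}$ |
| All | Worst case of the mean | $O(N^{-3/2})$ |

For the first row, consider constant velocities. Either the gains sum to less than $1/2$ and the bias is of constant order, or the variance is at least of order $1/N$. The last row is [19, Theorem 2.2] for Lipschitz functions.

For an affine filter the two orders of play differ by at most a factor of two, so the choice between them hardly matters in [21]. For optimal filters it changes the exponent. The proof shows why: a target which knows the noise can return briefly to a decoy velocity whenever a particularly accurate reading is taken.

## 6 Summary

We determined the optimal mean worst case square error, up to a factor $C_\varepsilon rn^\varepsilon$, for linear systems with centered ellipsoidal constraints and independent log-concave sensor errors of known laws. Up to this factor, a sensor affects the error only through the distribution of its Mills ratio. For a scalar estimate, the resulting bound can be evaluated by solving a few convex programs.

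Our filter uses sets obtained by duality, and we do not know whether it can be replaced by an efficient one. We also do not know whether the factor $n^\varepsilon$ can be made polylogarithmic. Unknown noise laws, and sensors whose coordinates are dependent, are natural subjects for further work.

## Appendix A Proof of Lemma 1

The function $I=\varphi\circ\Phi^{-1}$ is positive and concave on $(0,1)$ [2], and $I(1/2)=1/2$. We consider the left half, since the right half is treated in the same way. At quantile $v\le1/2$ we have $\sigma=v/I(v)$.

By concavity, this ratio is nondecreasing in $v$, so $\sigma\le1$. Integrating the hazard rate $1/\sigma$ gives the tail bound. Concavity also gives $|I'(v)|\le I(v)/v$. Since $\varphi'/\varphi=I'$ and $\sigma'=1-vI'/I$, part (a) follows.

For $v\le\tilde v\le1/2$, concavity gives $I(\tilde v)\ge I(v)/2$. In particular $I\le1$, so $\sigma\ge v$ and $u(b)\le2b$. Suppose that $2tb<1$ and that the Mills ratio at $v$ is at most $b$. Then $tv\le1/2$, and the Mills ratio at $tv$ is at most $2tb$. If $2tb\ge1$, then $u(2tb)=1$. This proves (b).

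By (b) and the union bound, $\sigma$ is stochastically dominated by $2t\min_k\sigma^{(k)}$. The quantile coupling of these two variables proves (c).

For (d), one of the two tails which form $\{\sigma\le b\}$ has mass $u\ge u(b)/2$. After a reflection it is $\{\xi\ge z\}$. The hazard rate there is at least $1/b$, so $P(\xi>z+x)\le ue^{-x/b}$. Also $Y\le e^{\nu(\xi-z)}/u$ and $\mathbb EY=1$. The region $\xi<z$ therefore contributes at most $u^{1-p}$ to $\mathbb EY^p$, and its complement at most $u^{1-p}/(1-p\nu b)$. □

## Appendix B Two inequalities for functions of low degree

We use the Hoeffding decomposition, symmetrization, the contraction principle, and the inequalities of Rosenthal and Khintchine–Kahane; see [5]. The first lemma is a form of the standard decoupling argument. The second follows the use of polynomial inequalities by Pisier [16] and by Eskenazis and Ivanisvili [7]. Below, $\hat\xi$ and $\hat s$ are independent copies of $\xi$ and $s$.

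**Lemma 2** *For every $d$ there is a linear operator $\mathcal D$, from functions of $(\xi,\hat\xi)$ to functions of $\xi$, which acts componentwise and has the following properties. For every seminorm $\mathcal N$ and $p\ge1$,*

$$
\|\mathcal N(\mathcal DX)\|_p\le C_d\|\mathcal N(X)\|_p .
$$

*If each $g_i$ is integrable, has degree at most $d$, and has mean zero in $\xi_i$ given $\xi_{-i}$, then*

$$
\mathcal D\Big[\sum_ig_i(\xi_{-i},\hat\xi_i)\Big]=\sum_ig_i(\xi).
$$

*Proof* For $U\subset[N]$, condition $X$ on $\hat\xi_i$ for $i\in U$ and on $\xi_i$ for $i\notin U$. Regard the result as a function of one vector with law $P$. Let $\mathcal D_z$ be the average of these operators when each index belongs to $U$ independently with probability $z$. By Jensen's inequality it is a contraction.

A Hoeffding component of $g_i$ is supported on a set $I\ni i$ with $|I|\le d$. It survives the conditioning exactly when $I\cap U=\{i\}$, so $\mathcal D_z$ multiplies it by $z(1-z)^{|I|-1}$. By the Vandermonde determinant, a linear combination of $d$ such operators makes all these multipliers equal to one. □

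For a vector function $g$ of $s$, define

$$
\mathcal Vg=\sum_i\epsilon_i\,\big[g(s_{-i},\hat s_i)-g(s_{-i},1)\big].
$$

**Lemma 3** *For every seminorm $\mathcal N$ and every $g_0$ of degree at most $d$,*

$$
\|\mathcal N(\mathcal Vg)\|_2\le6d^2\|\mathcal N(g)\|_2+(6d^2+3N)\|\mathcal N(g-g_0)\|_2 .
$$

*Proof* By (4) and the triangle inequality, $\|\mathcal N(\mathcal Vg)\|_2\le3N\|\mathcal N(g)\|_2$ for every $g$. It therefore suffices to treat $g=g_0$.

Replace each $s_i$ by $\hat s_i$ with probability $z$, and average $g$ over these choices. The result is a polynomial in $z$ of degree at most $d$, whose norm on $[0,1]$ is at most $\|\mathcal N(g)\|_2$. Its derivative at zero is $\sum_i[g(s_{-i},\hat s_i)-g(s)]$. Markov's polynomial inequality [3], applied to each continuous linear functional, bounds the norm of this derivative by $2d^2\|\mathcal N(g)\|_2$.

Subtract the same expression formed with another independent copy $\check s$. Given $s$, the summands are now independent and symmetric, so we may insert the signs $\epsilon_i$. Insert also the factors $1\{\check s_i=1\}/P(s_i=1)\le4/3$, using the contraction principle. Averaging over $\check s$ gives the claim. □

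## Appendix C Proof of Theorem 2

For $\theta=D=5$ take $S=(\mathbb Ef^\circ)'(\xi-\mathbb E\xi)$ and $\Lambda=\mathbb Ef$. This choice also works for any $\theta$ when $n$ is bounded, so we may assume that $n$ is large in terms of the parameters.

We show that the assertion for $(\theta,D)$ implies the assertion for $(3\theta/4,D+6)$, which proves the theorem. Given $p$ and $\beta$, let

$$
K=\lceil4(\beta+D+6)/\theta\rceil,\qquad p_1=\max\{3Kp,\,4/\theta\}.
$$

We use the induction hypothesis with parameters $p_1$ and $\beta+6$.

**Step 1: Smoothing the rule.** Use (5) with $t=4$ and put $\tilde f(s)=\mathbb E[f(s^{(1)})\mid s]$. This rule has the same mean as $f$ and size at most $16$.

In one coordinate, the conditional expectation of a centered function of $s_i^{(1)}$ equals that of its average over four independent copies. Its $L^2$ norm therefore shrinks by a factor of at least two. By tensorization, in every Hilbertian seminorm, the Hoeffding part of $\tilde f$ of order greater than $d$ has $L^2$ norm at most $2^{-d}$ times that of $f-\mathbb Ef$.

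For $i\in[N]$ and $l\ge1$ with $\pi_{il}>0$, define the following functions of $s_{-i}$:

$$
v^{il}=\tilde f(s_{-i},2^{-l})-\tilde f(s_{-i},1),\qquad h^{il}=\|(s_{-i},2^{-l})\bullet(v^{il})^\circ\| .
$$

We claim that

$$
\sum_{i,l}\pi_{il}\,\mathbb E(h^{il})^2\lessapprox1. \tag{8}
$$

By (4), the $i$th coordinates in $h^{il}$ contribute at most $C\,\mathbb E\|s\bullet\tilde f^\circ\|^2$ in total. For the other coordinates apply Lemma 3 to $g=s\bullet\tilde f^\circ$ with the Euclidean norm. This function is within $2^{-d}n^5$ in $L^2$ of a function of degree $d+1$, and we take $d=C\ell$.

Next consider a family of at most $n^\beta$ rules. By John's theorem, any seminorm on such families is within a factor $n^{(\beta+1)/2}$ of a Hilbertian one. Lemma 3 with $d=C\ell$ and Jensen's inequality give

$$
\big\|\mathcal N\big((\mathcal V\tilde f^a)_a\big)\big\|_2\lessapprox\big\|\mathcal N\big((f^a-\mathbb Ef^a)_a\big)\big\|_2. \tag{9}
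$$

**Step 2: Splitting the mean gain.** We have

$$
\mathbb Ef_i=\mathbb E\tilde f_i(s_{-i},1)+\sum_l\pi_{il}\,\mathbb Ev^{il}_i. \tag{12}
$$

By (4), the first terms form a vector of norm at most $C$.

The size bound gives $\sum_l\pi_{il}\mathbb E(h^{il})^\ell\le C^\ell$, and $|v_i^{il}|\le n^5h^{il}$. Hence there is an absolute constant $H_0$ such that the events $h^{il}\ge H_0$ and $|v^{il}_i|<2/n$ contribute at most $C/n$ to the sum in (12).

Cover the remaining outcomes by *pieces*. A piece consists of $i$, $l$, a sign, powers of two $G\ge1/n$ and $H\le H_0$, and the event

$$
\mathcal E=\{\pm v_i^{il}\in[G,2G),\ \ h^{il}\in[H,2H)\},
$$

which is required to have positive probability. Thus $2^{-l}G\le2H$, and there are $O(\ell^3)$ pieces for each $i$. Suppressing the index of the piece, put

$$
\pi=\pi_{il},\qquad q=P(\mathcal E),\qquad\Gamma=\mathbb E[v_i^{il};\mathcal E],\qquad\gamma=\pi\Gamma .
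$$

Then $qG\le|\Gamma|\le2qG$, the piece contributes $\gamma$ to (12), and $\sum\pi qH^2\lessapprox1$ by (8).

Let $t$ be the power of two with $\ell^2\le tq<2\ell^2$, and set

$$
\kappa=10tH/G,\qquad w=n^{3\theta/2}\kappa,\qquad b=w/\ell^2 .
$$

Note that $b\ge2^{-l}$ and

$$
|\gamma|\le2qH,\qquad|\gamma|w\lessapprox n^{3\theta/2}\pi H. \tag{13}
$$

Call the piece *active* if $b\le1$. An inactive piece has $w\ge1$, so $\gamma^2\lessapprox n^{3\theta/2}\pi qH^2$. Consequently, the vector $\lambda^0$ obtained by subtracting the contributions of all active pieces from $\mathbb Ef^\circ$ satisfies

$$
\|\lambda^0\|\lessapprox n^{3\theta/4}. \tag{14}
$$

For an active piece put $u=u_i(b)/2$. Lemma 1(b) and (4) give $u\ge b2^l\pi\ge\pi$. Together with (13), this yields

$$
\frac{|\gamma|w}{u}\lessapprox qH\lessapprox1,\qquad\frac{|\gamma|}u\lessapprox n^5,\qquad\sum_{\rm active}\frac{\gamma^2w^2}{u}\lessapprox n^{3\theta/2}. \tag{15}
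$$

The *type* of an active piece is $(l,\pm,G,H,t)$. Since $t\le2\ell^2n^5$, there are $O(\ell^4)$ possible types. A rule has at most one piece of each type for each $i$.

**Step 3: Predicting a reading.** For an active piece, use (5) with $t$ copies and let

$$
X=\frac1t\sum_{k=1}^t(v^{il}1_{\mathcal E})(s^{(k)}).
$$

If $\mathcal E$ occurs in at least $tq/2$ copies, put $\hat\mu=e_i-X/X_i$. Otherwise put $\hat\mu=e_i-\mathbb EX/\Gamma$. In both cases $\hat\mu_i=0$, and

$$
\Gamma(e_i-\hat\mu)=m_1X+m_2\,\mathbb EX,\qquad|m_1|\le4,\quad|m_2|\le1. \tag{16}
$$

In the first case, (5) gives $\|s\bullet\hat\mu^\circ\|\le8tH/G$. In the second, $\|s\bullet\hat\mu^\circ\|\le2n^5H/G$. By the Chernoff bound the second case has probability at most $e^{-\ell^2/8}=n^{-5\ell}$. Thus $\mu=\mathbb E[\hat\mu\mid s]$ is a rule of size at most $\kappa$.

Apply the induction hypothesis to $\mu/\kappa$ and multiply the result by $\kappa\le\ell^2$. Denote the resulting pair by $(S_*,\Lambda_*)$. The function $S_*$ does not depend on $\xi_i$. With $\tau=\max|S_*|/w$, the maximum being over active pieces, we have

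$$
\|\tau\|_{p_1}\lessapprox n^{1/p_1-\theta/2}\le n^{-\theta/4}. \tag{17}
$$

**Step 4: Correcting the prediction.** We construct an unbiased correction, in the spirit of [19]. Take the sign from Lemma 1(d) for sensor $i$ and the value $b$. For $k=0,\dots,K$ let

$$
Y_k(z)=\frac{e^{\pm kz/w}}{\mathbb Ee^{\pm k\xi_i/w}},\qquad\bar Y=\sum_{k=0}^KY_k .
$$

Since $\ell Kb/w=K/\ell\le1/2$, we have

$$
\mathbb EY_k(\xi_i)^j\le3u^{1-j},\qquad1\le j\le\ell. \tag{18}
$$

Choose coefficients with $\sum_kc_kk^j=1\{j=1\}$ for $j=0,\dots,K$, and put $\psi=\pm w\sum_kc_kY_k$. Then $\mathbb E\psi^{(j)}(\xi_i)=1\{j=1\}$ for $0\le j\le K$, and $|\psi^{(j)}|\le Cw^{1-j}\bar Y$ for $j\le K+1$. Define

$$
\Psi(z,\eta)=\eta+\sum_{j=0}^K\psi^{(j)}(z)\frac{(-\eta)^j}{j!},\qquad Z(z,\eta)=\sum_{j=0}^{K-1}\psi^{(j+1)}(z)\frac{(-\eta)^j}{j!}.
$$

For every $\eta$ we have $\mathbb E\Psi(\xi_i,\eta)=0$ and $\mathbb EZ(\xi_i,\eta)=1$. The required function is

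$$
S(\xi)=(\lambda^0)'(\xi-\mathbb E\xi)+\sum_{\rm active}\gamma\,\Psi(\xi_i,S_*(\xi)).
$$

If the functions $S_*$ have degree at most $d_1$, then $S$ has degree at most $d=Kd_1+1$. If $f_i\equiv0$, there is no piece at $i$, $\lambda_i^0=0$, and every prediction rule has zero $i$th coordinate. This proves (i).

**Step 5: The size of $S$.** Fix a type. By Lemma 2 we may replace its sum by $\sum_i\gamma\Psi(\hat\xi_i,S_*(\xi))$. Given $\xi$, these summands are independent and centered, and they are bounded by $C|\gamma|w\bar Y(\hat\xi_i)(1+\tau)^K$. Rosenthal's inequality, (17) and (18) bound the $L^p$ norm, up to a constant, by

$$
\Big(\sum_i\frac{\gamma^2w^2}u\Big)^{1/2}+\Big(\sum_i\frac{\gamma^2w^2}u\Big(\frac{|\gamma|w}u\Big)^{p-2}\Big)^{1/p}.
$$

Using (14) and (15) and summing over types, we obtain $\|S\|_p\lessapprox n^{3\theta/4}$.

**Step 6: The gradient of $S$.** We have $\partial_\eta\Psi=1-Z$ and $\partial_z\Psi=Z+\psi^{(K+1)}(z)(-\eta)^K/K!$. Therefore

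$$
\nabla S=\mathbb Ef^\circ+\sum_{\rm active}\gamma\,\big(Z(\xi_i,S_*)-1\big)(e_i-\nabla S_*)+\Delta,\qquad\|\Delta\|\le C\tau^K\sum_{\rm active}|\gamma|\bar Y(\xi_i). \tag{19}
$$

Hölder's inequality, (15), (17) and (18) give $\|\nabla S\|_p\lessapprox n^{D+6}$ and $\|\Delta\|_2\lessapprox n^{6-K\theta/4}\le n^{-\beta}$.

Each summand in (19) has degree at most $d$ and mean zero in $\xi_i$. Define

$$
\Lambda=\mathbb Ef+\mathcal D\Big[\sum_{\rm active}\gamma\,1\{|S_*(\xi)|\le w\}\,\big(Z(\hat\xi_i,S_*(\xi))-1\big)\,\big(e_i-\Lambda_*(\xi)\big)\Big]. \tag{20}
$$

By Lemma 2, the sum in (19) is given by the same operator, with the indicator omitted and with $\nabla S_*$ in place of $\Lambda_*$. We have $|Z-1|\le C\bar Y$ when $|S_*|\le w$, and $|Z-1|\le C\bar Y\tau^K$ otherwise. Since $\hat\xi$ is independent of $\xi$,

$$
\|\nabla S-\Lambda^\circ\|_2\lessapprox n^{-\beta}+n^6\big(n^{-\beta-6}+n^{D-K\theta/4}\big)\lessapprox n^{-\beta}.
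$$

This completes the proof of (ii).

**Step 7: Block seminorms.** Let $(f^a)$ and $\mathcal N$ be as in (iii). By Lemma 2 and the triangle inequality, it suffices to bound the sum inside (20) for one type. Its pieces are indexed by pairs $(a,i)$. The quantities $l,t,\kappa,w$ are common to all of them, while $\pi_{il}$, $u$ and $\bar Y$ depend only on $i$.

For $z\in\mathbb R^N$ define a block seminorm on families indexed by these pairs:

$$
\mathcal N_z(g)=\sum_j\Big(\sum_{a,i}z_i^2\,\|Q_{ja}g^{ai}\|^2\Big)^{1/2}.
$$

It does not increase when the individual vectors $g^{ai}$ are multiplied by scalars in $[-1,1]$.

Given $\xi$, the terms in (20) with different $i$ are independent and centered. Symmetrize, and then apply Minkowski's inequality to the sum over $j$. Since $|Z|\le C\bar Y$ on the indicated event, the quantity to be bounded is at most

$$
C\,\big\|\mathcal N_z\big(\Gamma(e_i-\Lambda_*)\big)\big\|_2,\qquad z_i=\pi_{il}\bar Y(\hat\xi_i).
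$$

Fix $\hat\xi$. There are at most $n^{\beta+1}$ prediction rules in this expression, and the factors $\Gamma$ can be absorbed in the matrices. The induction hypothesis (iii), the triangle inequality and Jensen's inequality give

$$
\big\|\mathcal N_z\big(\Gamma(e_i-\Lambda_*)\big)\big\|_2\lessapprox\big\|\mathcal N_z\big(\Gamma(e_i-\mu)\big)\big\|_2 .
$$

All these rules can be formed with the same $t$ copies of $s$. By Jensen's inequality and (16), and after discarding the indicators $1_{\mathcal E}$, the right hand side is at most $5\|\mathcal N_z(v)\|_2$. Here $v=(v^{a,il}(s))_{a,i}$.

It remains to average over $\hat\xi$. For fixed $s$, the function $z\mapsto\mathcal N_z(v)$ is a seminorm which is nondecreasing in each $|z_i|$. Put $z_i^*=1\{\hat s_i=2^{-l}\}$. We claim that

$$
\|\mathcal N_z(v)\|_2\le C\,\|\mathcal N_{z^*}(v)\|_2. \tag{21}
$$

Treat each term $Y_k$ of $\bar Y$ separately, and split it at the level $3/u$. Since $\pi_{il}\le u$, the variables $\pi_{il}Y_k1\{Y_k\le3/u\}/3$ lie in $[0,1]$. They are independent and have means at most $\pi_{il}$. By convexity and monotonicity in each coordinate, replacing them by $z_i^*$ can only increase the second moment of the seminorm.

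For the remaining part, (18) with $j=\ell$ gives $\mathbb E[Y_k^2;Y_k>3/u]\le3^{3-\ell}/u$. Also $\sqrt{\pi_{il}}\,\mathcal N_{e_i}(v)\le\|\mathcal N_{z^*}(v)\|_2$. By the triangle inequality, this part contributes at most $Cn\,3^{-\ell/2}\|\mathcal N_{z^*}(v)\|_2$. This proves (21).

Finally, monotonicity and the Khintchine–Kahane inequality in each Euclidean block give

$$
\mathcal N_{z^*}(v)\le C\,\mathbb E_\epsilon\,\mathcal N\big((\mathcal V\tilde f^a)_a\big).
$$

Combining this with (21) and (9) proves (iii). □
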